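# Repairing Reactive Multi-Context Systems: How Many Bridge Rules Can Be Kept?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive multi-context systems (rMCSs) connect heterogeneous knowledge bases and data streams through bridge rules. When no equilibrium exists, a repair restores one by deleting rules. Brewka et al. showed that a repair exists whenever all contexts are totally coherent, but the repair in their proof deletes every rule. We study how far this can be improved, for systems with totally coherent contexts in which no declarative bridge rule reads its own context.

Of $m$ rules, $\Omega(m^{2/3})$ can always be kept at every time instant, and there are systems in which no repair keeps more than $O(m^{2/3}(\log\log m)^{1/3})$. If each rule reads at most $k=o((m/\log\log m)^{1/3})$ contexts, the optimal guarantee is $(1+o(1))\,m/(k+1)$. For every fixed pattern of dependencies, as the number of rules per dependency grows, the worst case requires asymptotically as many deletions as it takes to make the system acyclic. In contrast, $\Omega(m/\log m)$ rules can be kept if logics and management functions are monotonic. If deleted rules may not be reinstated and knowledge bases change only through operations, the optimal guarantee is $\Theta(\log m)$.

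**Keywords:** Multi-context systems, Inconsistency management, Repairs, Reactive systems, Lower bounds

## 1. Introduction

Applications that reason continuously over independently developed knowledge bases have to cope with conflicts that no single component can detect. Each source may be consistent under all circumstances, while the rules connecting the sources admit no joint set of beliefs.

Consider a hospital ward with a pharmacy database and a scheduler. The pharmacy releases a dose if a treatment slot is booked, and the scheduler books a slot if no dose is released. Both rules are plausible, but they have no stable outcome when evaluated at the same instant. Suspending one of them solves the problem. In a system with thousands of such rules, we would like to know in advance how many may have to be suspended.

**Repairs.** The reactive multi-context systems (rMCSs) of Brewka, Ellmauthaler, Gonçalves, Knorr, Leite and Pührer [4, 5] model such applications. They extend multi-context systems [2, 3] to input streams. The knowledge sources are called contexts, bridge rules connect them, and the stable outcomes are called equilibria. A *repair* selects, for each time instant, bridge rules whose deletion yields an equilibrium. Unlike the diagnoses of Eiter et al. [7], it may not make a rule unconditional.

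**Guarantees.** Two general results are known for totally coherent contexts, that is, contexts in which every knowledge base has an acceptable belief set. Acyclic systems need no repair [5, Proposition 1], and all systems have one [5, Proposition 3]. The second result is obtained from the first by deleting all bridge rules.

One would expect that much less is needed. A repair may inspect the knowledge bases and the input, and it may change at every instant. It can also leave a cycle in place and delete just a few rules along it.

**Our Approach.** We ask how many rules a repair can be guaranteed to keep. Throughout, contexts are totally coherent and no declarative rule reads its own context. Without these two assumptions there is no guarantee at all. Our main contributions are the following.

- We show that $m^{2/3}/128$ of $m$ rules can always be kept, and that this is optimal up to a factor $O((\log\log m)^{1/3})$. The hard instances use only non-recursive logic programs of polynomial size and operations that add facts.
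- For rules that read at most $k$ contexts, with $k$ fixed or $k=o((m/\log\log m)^{1/3})$, we show that the optimal fraction is asymptotically $1/(k+1)$.
- For every fixed pattern of dependencies with a growing number of rules per dependency, we show that breaking all cycles is asymptotically optimal in the worst case.
- For monotonic logics and management functions, we improve the fraction $1/(k+1)$ to $1/(8\lceil\log_2k\rceil+11)$ when $k$ is large.
- For the global and incremental repairs of [5], we show that the optimal guarantee is $\Theta(\log m)$ rules, provided that the empty set of operations leaves knowledge bases unchanged.

Section 2 recalls rMCSs and their repairs. Section 3 reduces our question to a combinatorial one, and Section 4 presents the main bounds. Sections 5 and 6 treat monotonic contexts and repairs that cannot reinstate rules. We discuss related work in Section 7 and conclude in Section 8. Proofs are given in the appendices.

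## 2. Reactive Multi-Context Systems and Their Repairs

### 2.1. Components and Semantics

We follow [5] and write $[n]=\{1,\dots,n\}$. A *context* $C_i$ consists of a logic, a set of operations and a management function. The logic assigns to each of its knowledge bases $kb$ a set $\mathbf{acc}_i(kb)$ of acceptable belief sets. The management function maps a set $OP$ of operations and a knowledge base $kb$ to a knowledge base $\mathbf{mng}_i(OP,kb)$. The context is *totally coherent* if $\mathbf{acc}_i(kb)\neq\emptyset$ for all $kb$.

An *rMCS* $M$ consists of contexts $C_1,\dots,C_n$, input languages, and a set of *bridge rules* for each context. A rule for $C_i$, its *owner*, has the form
$$op\leftarrow l_1,\dots,l_p\qquad\text{or}\qquad \mathbf{next}(op)\leftarrow l_1,\dots,l_p,$$
where $op$ is an operation of $C_i$. Rules of the first kind are *declarative*, and those of the second kind are *operational*. Each literal is a context atom $j{:}b$ or an input atom $s{::}b$, possibly preceded by $\mathbf{not}$. Rules with different owners are counted as different.

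A *configuration* $\mathsf{KB}=\langle kb_1,\dots,kb_n\rangle$ and a *belief state* $\mathsf B=\langle B_1,\dots,B_n\rangle$ provide a knowledge base and a belief set for each context. An *input* $\mathsf I$ provides a subset $I_s$ of each input language. The atom $j{:}b$ is true if $b\in B_j$, the atom $s{::}b$ is true if $b\in I_s$, and a rule is *applicable* if all its literals are true.

The belief state $\mathsf B$ is an *equilibrium* given $\mathsf{KB}$ and $\mathsf I$ if
$$B_i\in\mathbf{acc}_i(\mathbf{mng}_i(OP_i,kb_i))\quad\text{for all } i,$$
where $OP_i$ is the set of heads of the applicable declarative rules for $C_i$. The next configuration is obtained by applying $\mathbf{mng}_i$ to the operations of the applicable operational rules for $C_i$ and to $kb_i$.

### 2.2. Repairs

We write $M[R]$ for $M$ without the rules in $R$.

**Definition 1 (Repair [5]).** Let $\mathsf{KB}$ be a configuration and $\mathcal I^1,\mathcal I^2,\dots$ a finite or infinite input stream. A *repair* is a sequence $\mathcal R^1,\mathcal R^2,\dots$ of sets of rules for which there are belief states $\mathcal B^t$ and configurations $\mathcal{KB}^t$ such that

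- $\mathcal{KB}^1=\mathsf{KB}$;
- $\mathcal B^t$ is an equilibrium of $M[\mathcal R^t]$ given $\mathcal{KB}^t$ and $\mathcal I^t$;
- $\mathcal{KB}^{t+1}$ is the resulting next configuration of $M[\mathcal R^t]$.

The repair *keeps* at time $t$ the rules outside $\mathcal R^t$. It is *global* if all $\mathcal R^t$ are equal, and *incremental* if $\mathcal R^t\subseteq\mathcal R^{t+1}$ for all $t$.

**Example 1.** A *storage context* has sets of atoms as knowledge bases and believes exactly these atoms. Its operation $\mathsf{add}(p)$ inserts $p$. The scenario from the introduction has two initially empty storage contexts with the rules
$$\mathsf{add}(\mathit{dose})\leftarrow 2{:}\mathit{slot}\quad\text{for }C_1,\qquad \mathsf{add}(\mathit{slot})\leftarrow\mathbf{not}\ 1{:}\mathit{dose}\quad\text{for }C_2.$$
There is no equilibrium, and deleting either rule yields one.

A rule *reads* $C_j$ if its body contains $j{:}b$ or $\mathbf{not}\ j{:}b$ for some $b$.

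**Definition 2 (Proper rMCS).** An rMCS is *proper* if it has finitely many bridge rules, its contexts are totally coherent, and no declarative rule reads its owner. Its *width* is the largest number of contexts read by a declarative rule.

Without total coherence there may be no repair. If rules may read their owners, take $m$ empty storage contexts with the rules $\mathsf{add}(p)\leftarrow\mathbf{not}\ i{:}p$ for $C_i$. Then every rule must be deleted. In a system with self-referential rules, one can delete these first and apply our guarantees to the rest.

**Definition 3 (Guarantee).** For $m,k\ge1$, let $K(m,k)$ be the largest integer $K$ with the following property. Every proper rMCS with $m$ rules and width at most $k$ has, for every configuration and input stream, a repair that keeps at least $K$ rules at every time instant. We write $K(m)$ if the width is unrestricted.

## 3. Modeling Repairs with Attack Systems

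Let $\mathrm{keep}(M,\mathsf{KB},\mathsf I)$ be the largest number of rules in a system $M[R]$ that has an equilibrium given $\mathsf{KB}$ and $\mathsf I$. A lower bound on this number for all $\mathsf{KB}$ and $\mathsf I$ yields a repair that meets the bound at every instant. We simply choose $\mathcal R^t$ and $\mathcal B^t$ one instant at a time, which requires no knowledge of future inputs.

In an equilibrium, every rule that is kept either fires or is inapplicable. The next definition records how the rules fired in one context make rules of other contexts inapplicable.

**Definition 4 (Attack System).** An *attack system* consists of a finite set $E$, partitioned into possibly empty *blocks* $E_1,\dots,E_n$, and functions
$$a_i:2^{E_i}\to2^{E\setminus E_i}\qquad\text{with } a_i(\emptyset)=\emptyset .$$
For $F\subseteq E$, let $F_i=F\cap E_i$ and $a(F)=\bigcup_i a_i(F_i)$. The set $F$ is *conflict-free* if $F\cap a(F)=\emptyset$. The *value* of the system is the maximum of $|F|+|a(F)|$ over all conflict-free $F$.

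Block $i$ *can attack* $r$ if $r\in a_i(X)$ for some $X$. The system is *monotonic* if $X\subseteq X'$ implies $a_i(X)\subseteq a_i(X')$.

The following two lemmas translate between repairs and attack systems.

**Lemma 1.** *Let $M$ be a proper rMCS with $m$ rules, $\mathsf{KB}$ a configuration and $\mathsf I$ an input. There is an attack system on a set $E$ of rules of $M$, with blocks given by the owners, whose value $v$ satisfies*
$$\mathrm{keep}(M,\mathsf{KB},\mathsf I)\ge\max\{m-|E|,\ v\}.$$
*Block $i$ can attack only rules that read $C_i$.*

A *program context* has non-recursive normal logic programs as knowledge bases, answer sets as acceptable belief sets, and operations that add facts. Each of its knowledge bases has exactly one acceptable belief set.

**Lemma 2.** *Consider an attack system of value $v$. For each $r\in E_i$, let $J_r\subseteq[n]\setminus\{i\}$ contain all blocks that can attack $r$. Let $M$ have program contexts and, for each $r\in E_i$, the rule*
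$$\mathsf{add}(\mathit{on}_r)\leftarrow \mathbf{not}\ j{:}\mathit{off}_r\quad(\text{one literal for each } j\in J_r)$$
*for $C_i$. There is a configuration for which every repair of $M$ keeps at most $v$ rules at every time instant. If the functions $a_i$ have Boolean circuits of polynomial size, the knowledge bases can be chosen of polynomial size.*

## 4. The Size of Repairs

### 4.1. General Bounds

The usual random ordering argument for acyclic subgraphs gives a first guarantee. It uses no information about the contexts beyond total coherence.

**Proposition 1.** *Every proper rMCS with $m$ rules and width at most $k$ has a global repair that keeps at least $m/(k+1)$ rules and works for all configurations and input streams.*

If each of $m$ contexts has one rule that reads all the others, an acyclic subsystem has at most one rule. Repairs that depend on the current situation do considerably better.

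**Theorem 1.** *For all $m$, we have $K(m)\ge m^{2/3}/128$.*

Our main construction limits both guarantees.

**Theorem 2.** *There is a constant $L_0$ such that, for all $n\ge2$ and $L\ge L_0$, some proper rMCS with $n$ contexts and $L$ rules per context has a configuration for which every repair keeps at most*
$$\Big(1+\frac5{\ln L}\Big)L+4n\Big\lceil\sqrt{2L\ln\ln L}\,\Big\rceil$$
*rules at every time instant. Its contexts are program contexts with knowledge bases of size polynomial in $nL$. Its rules are declarative and have only negated context atoms in their bodies.*

In this system, a context that fires fewer than about $\sqrt{2L\ln\ln L}$ rules has no effect on the others. A context that fires more disables a small set of rules elsewhere. These sets are chosen so that any two such contexts conflict, whichever rules they fire. A repair is therefore left with little more than the rules of one context.

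**Corollary 1.** *Uniformly in $k\geq 1$, as $m\to\infty$,*
$$\max\Big\{\frac m{k+1},\frac{m^{2/3}}{128}\Big\}\le K(m,k)\le O\Big(\frac m{k+1}+m^{2/3}(\log\log m)^{1/3}\Big).$$
*In particular, $K(m)=O(m^{2/3}(\log\log m)^{1/3})$. If $k=o((m/\log\log m)^{1/3})$, then*
$$K(m,k)=(1+o(1))\,\frac m{k+1}.$$

Thus a bound on the width stops helping when $k$ reaches about $m^{1/3}$.

### 4.2. Prescribed Dependencies

In Theorem 2, every rule reads every other context. We next consider arbitrary patterns of dependencies.

**Definition 5 (Skeleton).** A *skeleton* $H$ on $[n]$ is a finite family of pairs $e=(i_e,J_e)$ with $i_e\in[n]$ and $J_e\subseteq[n]\setminus\{i_e\}$, where repetitions are allowed.

- A *cycle* is a sequence $e_1,\dots,e_g$ of members with distinct first components such that $i_{e_t}\in J_{e_{t+1}}$ for all $t$, where $e_{g+1}=e_1$.
- The *feedback number* $\mathrm{fb}(H)$ is the least size of a subfamily that meets every cycle.
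- An *$L$-fold instance* of $H$ is a proper rMCS whose rules are partitioned into one *bundle* for each $e\in H$. The bundle consists of $L$ declarative rules for $C_{i_e}$, each reading exactly the contexts in $J_e$.

Repetitions allow different dependencies to carry different weights.

**Theorem 3.** *Let $H$ be a skeleton and $\varepsilon>0$.*

1. *Every $L$-fold instance of $H$ has a global repair that deletes $\mathrm{fb}(H)\,L$ rules and works for all configurations and input streams.*
2. *For all sufficiently large $L$, some $L$-fold instance of $H$ with program contexts has a configuration for which every repair deletes at least $(\mathrm{fb}(H)-\varepsilon)L$ rules at every time instant.*

For every skeleton, a repair with full knowledge of the contexts and the stream is therefore asymptotically no better in the worst case than one computed from the dependencies alone.

### 4.3. Strengthening of Bridge Rules

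Brewka et al. [5] mention that repairs could be extended by allowing rule bodies to be removed, as in [7]. A standard averaging argument from hat guessing (cf. [6]) shows how much this changes.

**Proposition 2.** *Let $M$ be a proper rMCS with $m$ rules. For every configuration and input, an equilibrium can be obtained by deleting some rules and making others unconditional, with at most $m/2$ rules affected in total. For even $m$, this bound is optimal.*

The decision to allow only deletion thus lowers the number of rules that can be left intact from about $m/2$ to $m^{2/3+o(1)}$.

## 5. Monotonic Contexts

In the construction for Theorem 2, firing additional rules in a context can re-enable rules elsewhere. Many contexts used in practice cannot behave in this way.

**Definition 6 (Monotonic Context).** A context is *monotonic* if

- its logic is monotonic in the sense of [5], that is, each knowledge base has exactly one acceptable belief set, and inclusion of knowledge bases implies inclusion of their belief sets;
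- $OP\subseteq OP'$ implies $\mathbf{mng}(OP,kb)\subseteq\mathbf{mng}(OP',kb)$.

Examples are storage contexts, Datalog programs and description logic ontologies, with operations that add formulas. Bridge rules may still use negation.

**Theorem 4.** *Let $M$ be a proper rMCS with monotonic contexts, $m\ge1$ rules and width at most $k$, where $k\ge1$. For every configuration and input stream, some repair keeps at least*
$$\frac m{8\lceil\log_2\min\{k,m\}\rceil+11}$$
*rules at every time instant.*

The proof repeatedly samples contexts at doubling rates and discards the rules that they attack. A decoupling inequality shows that, after the first round, the expected number of discarded rules per round is at most four times the number that a repair can keep.

## 6. Global and Incremental Repairs

The repairs in Theorems 1 and 4 may reinstate rules. We now consider the types of repairs from [5] that exclude this. A context is *inertial* if $\mathbf{mng}(\emptyset,kb)=kb$ for all $kb$.

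**Theorem 5.** *Let $m\ge3$.*

1. *For every proper rMCS with $m$ rules and inertial contexts, and every configuration, there is a global repair that works for all input streams and keeps at least $\frac12\log_2(m/3)$ rules.*
2. *There are a proper rMCS with $m$ rules and storage contexts, a configuration and a finite input stream for which every incremental repair, and hence every global repair, keeps at most $2\log_2m+1$ rules at the last instant. On this stream, an unrestricted repair needs to delete at most one rule per instant.*

Storage contexts are both inertial and monotonic, so monotonicity does not help here. Table 1 summarizes the bounds.

| Repairs | Further restriction | Always possible | Upper bound in the worst case |
|---|---|---|---|
| arbitrary | none | $m^{2/3}/128$ | $O(m^{2/3}(\log\log m)^{1/3})$ |
| arbitrary | fixed width $k$ | $m/(k+1)$ | $(1+o(1))\,m/(k+1)$ |
| arbitrary | monotonic contexts | $\Omega(m/\log m)$ | $\lceil m/2\rceil$ |
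| global or incremental | inertial contexts | $\frac12\log_2(m/3)$ | $2\log_2m+1$ |

*Table 1: Rules kept at the worst time instant in proper rMCSs with $m$ rules. The bound $\lceil m/2\rceil$ follows from disjoint copies of Example 1.*

## 7. Related Work

### 7.1. Inconsistency Management

Eiter et al. [7] introduce diagnoses and explanations for multi-context systems and analyze their complexity. Eiter and Weinzierl [8] study preferences among diagnoses, and Janota and Marques-Silva [11] compute minimal corrections of answer set programs. Repairs of rMCSs and their types are due to Brewka et al. [4, 5]. These works concern the existence, selection and computation of repairs. We know of no earlier worst-case analysis of the number of bridge rules that can be kept.

Our terminology of attacks and conflict-free sets comes from argumentation with collective attacks [12]. Here, attacking sets lie within one block, and attacks need not be monotonic.

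### 7.2. Unambiguous DNFs

The closest technical precursor of Theorem 2 is Pabbaraju's construction of unambiguous DNFs [13], in the version with shared orderings by Ambainis, Iraids and Kokainis [1]. There, sets filling a constant fraction of different blocks are made incompatible by comparing their first positions in random orderings. Step 1 of our proof adapts this idea to smaller sets, and the comparison in Step 3 is theirs.

Used alone, this adaptation bounds the number of attacked rules by $O(L\log L+n\sqrt L)$. That gives $K(m)=O(m^{2/3}(\log m)^{1/3})$, but nothing for fixed width. Step 2 of our proof adds random test sets that make most of these attacks unnecessary. This yields both the sharp constant $1/(k+1)$ and the doubly logarithmic factor.

### 7.3. Dynamical Systems and Digraphs

Gadouleau [10] shows that, over sufficiently large alphabets, the instability of a digraph reaches its feedback vertex number. Theorem 3 is an analogue for repairs, and its diagonalization against short lists is in the spirit of hat guessing strategies [6]. The additional difficulty is that a repair can delete part of a bundle at proportional cost. Messages must therefore survive the deletion of almost all rules that carry them.

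We use two elementary facts about digraphs in the form stated by Spiro [14]. Theorem 5 is a short application of one of them and of the tournament bound of Erdős and Moser [9].

## 8. Conclusions

We have quantified the existence theorem for repairs of rMCSs. For proper systems, the number of rules that can always be kept is $m^{2/3+o(1)}$. For fixed width or a fixed skeleton, making the system acyclic is asymptotically optimal in the worst case. Monotonic contexts and the strengthening of rules both permit much better guarantees. Forbidding the reinstatement of rules leaves only logarithmically many for inertial contexts.

Two gaps remain. Our bounds on $K(m)$ differ by a factor of order $(\log\log m)^{1/3}$, and we do not know whether a constant fraction of the rules can always be kept for monotonic contexts. It would also be interesting to find the counterpart of Theorem 3 for repairs that may strengthen rules.

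## Appendix A. Proofs Attack Systems

**Proof of Lemma 1.** For each set $X$ of declarative rules for $C_i$, fix a belief set
$$B_i(X)\in\mathbf{acc}_i(\mathbf{mng}_i(\mathrm{hd}(X),kb_i)),$$
where $\mathrm{hd}(X)$ is the set of heads of $X$. This is possible by total coherence. For a set $F$ of declarative rules, let $F_i$ be those owned by $C_i$, and put $\mathsf B(F)=\langle B_1(F_1),\dots,B_n(F_n)\rangle$. Let $\mathrm{App}(F)$ be the set of declarative rules applicable under $\mathsf I$ and $\mathsf B(F)$.

Suppose that $F\subseteq\mathrm{App}(F)$, and let $R=\mathrm{App}(F)\setminus F$. The declarative rules of $M[R]$ applicable under $\mathsf B(F)$ are exactly those in $F$. Hence $\mathsf B(F)$ is an equilibrium of $M[R]$.

Put $E=\mathrm{App}(\emptyset)$. The choice $F=\emptyset$ keeps $m-|E|$ rules.

For $X\subseteq E_i$, let $a_i(X)$ be the set of rules in $E$ that have a literal on $C_i$ which is false in $B_i(X)$. Such rules read $C_i$, so they lie outside $E_i$. By the definition of $E$, we have $a_i(\emptyset)=\emptyset$. The input literals of rules in $E$ are true, so for $F\subseteq E$,
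$$\mathrm{App}(F)\cap E=E\setminus a(F).$$
If $F$ is conflict-free, then $F\subseteq\mathrm{App}(F)$, and $R$ is disjoint from $F\cup a(F)$. Thus at least $|F|+|a(F)|$ rules are kept. ∎

**Proof of Lemma 2.** For each $X\subseteq E_j$ and $r\in a_j(X)$, let $kb_j$ contain the rule
$$\mathit{off}_r\leftarrow \mathit{on}_x\ (x\in X),\ \ \mathbf{not}\ \mathit{on}_y\ (y\in E_j\setminus X).$$
After adding the facts $\mathit{on}_x$ for $x\in X$, the answer set contains $\mathit{off}_r$ if and only if $r\in a_j(X)$. Given a circuit for $a_j$, a non-recursive program with one auxiliary atom per gate has the same property.

There are no operational rules and the contexts are inertial, so the configuration never changes. Identify each $r\in E$ with its bridge rule. Consider an equilibrium of $M[R]$, and let $F$ be the set of applicable rules outside $R$. Then $C_j$ believes $\mathit{off}_r$ if and only if $r\in a_j(F_j)$. The inapplicable rules of $M$ are therefore exactly those in $a(F)$.

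It follows that $F$ is conflict-free and that every rule outside $R$ lies in $F\cup a(F)$. So at most $v$ rules are kept. ∎

## Appendix B. Proofs Size of Repairs

We repeatedly use that a sum $Y$ of independent indicator variables satisfies
$$\mathbb E\,c^{Y}\le\exp\big((c-1)\,\mathbb EY\big)\qquad\text{for }c\ge1.\tag{1}$$

**Proof of Proposition 1.** Order the contexts uniformly at random. Keep all operational rules, and keep a declarative rule if its owner comes after every context that it reads. Each rule is kept with probability at least $1/(k+1)$, so some order keeps at least $m/(k+1)$ rules. For any configuration and input, choosing acceptable belief sets in this order yields an equilibrium. ∎

For Theorem 1 we need the following fact [14, Lemma 4.2(b)]: *every finite digraph without loops has an independent set that, together with its out-neighbours, contains at least half of the vertices.* To see this, select a vertex whose out-degree is at least its in-degree, remove it with all its neighbours, and repeat.

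**Lemma 3.** *Let $d\ge1$ be an integer. If an attack system has $p\ge1$ blocks of size at least $d^2$, then its value is at least $pd/180$.*

**Proof.** Let these blocks be $E_1,\dots,E_p$, and suppose that the value is $v<pd/180$. Choose independent uniformly random $d$-element sets $X_i\subseteq E_i$. Each element of $E_i$ is chosen with probability at most $1/d$. For $W\subseteq[p]$, put
$$Z_W=\bigcup_{i\in W}a_i(X_i),\qquad Y_W=|\{j\in[p]\setminus W: X_j\cap Z_W\ne\emptyset\}|.$$

Fix $W$, and condition on any values of $(X_i)_{i\in W}$ with $|Z_W|\le v$. Then $Y_W$ is a sum of independent indicators with mean at most $v/d<p/180$. By (1) with $c=32$ and Markov's inequality,
$$\Pr[Y_W\ge p/4]\le e^{31p/180}\,2^{-5p/4}<2^{-p},$$
since $31/180<(\ln2)/4$. By a union bound, we can fix the $X_i$ so that, for all $W$,
$$|Z_W|\le v\quad\Longrightarrow\quad Y_W<p/4.\tag{2}$$

Draw an arc $i\to j$ on $[p]$ if $a_i(X_i)$ meets $X_j$. The fact above gives an independent set $W$ with $|W|+Y_W\ge p/2$. The set $F=\bigcup_{i\in W}X_i$ is conflict-free, and $a(F)=Z_W$. Hence $|Z_W|\le v$, and (2) gives $|W|>p/4$. But then $v\ge|F|>pd/4$, a contradiction. ∎

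**Proof of Theorem 1.** Fix $M$, $\mathsf{KB}$ and $\mathsf I$, let $\kappa=\mathrm{keep}(M,\mathsf{KB},\mathsf I)$, and take the attack system of Lemma 1. Its value is at most $\kappa$. Every block is conflict-free, so it has at most $\kappa$ elements.

Let $p_h$ be the number of blocks with $4^h\le|E_i|<4^{h+1}$, for $h\ge0$. Lemma 3 with $d=2^h$ gives $p_h\le180\kappa/2^h$. Therefore
$$|E|\le\sum_{h:\,4^h\le\kappa}4^{h+1}p_h\le720\,\kappa\sum_{h:\,4^h\le\kappa}2^h\le1440\,\kappa^{3/2}.$$
Since $m-|E|\le\kappa$ and $\kappa$ is an integer, we obtain $m\le1441\kappa^{3/2}\le(128\kappa)^{3/2}$. ∎

**Proof of Theorem 2.** Let $d=\lceil\sqrt{2L\ln\ln L}\,\rceil$. Choose $L_0$ so that, for all $L\ge L_0$,
$$2\le d\le L\le d^2,\qquad \ln^2L\ge6,\qquad d\ln L\le L/\ln L.$$
Call a $d$-element subset of $[L]$ a *core*. There are fewer than $L^d$ cores.

*Step 1: Orderings.* For permutations $\rho_1,\dots,\rho_n$ of $[L]$ and a core $X$, let $\delta_j(X)=\min_{x\in X}\rho_j(x)$. We claim that the permutations can be chosen so that
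$$\sum_{j=1}^n\delta_j(X)\le N:=2L\ln L+\frac{3nL}d\qquad\text{for all cores }X.\tag{3}$$

Choose them independently and uniformly, and fix $X$. For integers $0\le t\le L$, we have $\Pr[\delta_j(X)>t]\le(1-t/L)^d\le e^{-td/L}$. Thus $(d/L)(\delta_j(X)-1)$ is stochastically dominated by an exponential variable of mean one, and
$$\mathbb E\exp\Big(\frac d{2L}(\delta_j(X)-1)\Big)\le2.$$
With $\lambda=2L\ln L+(2\ln2)\,nL/d$, independence and Markov's inequality give
$$\Pr\Big[\sum_j(\delta_j(X)-1)\ge\lambda\Big]\le2^ne^{-d\lambda/(2L)}=L^{-d}.$$
Since $n+\lambda\le N$, a union bound proves the claim. Fix such permutations.

*Step 2: Test sets.* For $j\in[n]$ and a core $Y$, define
$$Q_j(Y)=\{(i,x)\in[n]\times[L]: i\ne j,\ \rho_j(x)\le\delta_i(Y)\}.$$
By (3), we have $|Q_j(Y)|=\sum_{i\ne j}\delta_i(Y)\le N$.

Independently for each pair $(i,x)$, let $T(i,x)$ be the set of values of $d$ independent uniform draws from $[L]$. Put
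$$Q'_j(Y)=\{(i,x)\in Q_j(Y): T(i,x)\cap Y=\emptyset\}.$$
For fixed $j$ and $Y$, the members of $Q_j(Y)$ belong to $Q'_j(Y)$ independently, each with probability
$$(1-d/L)^d\le e^{-d^2/L}\le1/\ln^2L.$$
By (1) with $c=e$ and Markov's inequality, the bound
$$|Q'_j(Y)|\le\frac{2N}{\ln^2L}+d\ln L+\ln n\tag{4}$$
fails with probability at most $1/(nL^d)$. We can therefore fix the test sets so that (4) holds for all $j$ and $Y$. By the choice of $L_0$, the right-hand side of (4) is at most $5L/\ln L+2nd$.

*Step 3: Attacks.* Let $E_i=\{i\}\times[L]$. Call $F_i\subseteq E_i$ *large* if $|F_i|\ge d$. If $F_i$ is not large, put $a_i(F_i)=\emptyset$. Otherwise, its core $X$ consists of its $d$ smallest second components. For $j\ne i$, let $x_j$ be the element of $X$ with $\rho_j(x_j)=\delta_j(X)$, and put
$$a_i(F_i)=Q'_i(X)\ \cup\ \bigcup_{j\ne i}\big(\{j\}\times T(i,x_j)\big).$$
This set is disjoint from $E_i$ and has at most $5L/\ln L+3nd$ elements.

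Suppose that $F_i$ and $F_j$ are large, with $i\ne j$ and cores $X$ and $Y$. By symmetry, assume $\delta_j(X)\le\delta_i(Y)$. Let $x\in X$ satisfy $\rho_j(x)=\delta_j(X)$. Then $(i,x)\in F_i\cap Q_j(Y)$, and there are two cases.

- If $T(i,x)$ meets $Y$, then $a_i(F_i)$ meets $F_j$.
- Otherwise $(i,x)\in Q'_j(Y)$, so $a_j(F_j)$ meets $F_i$.

A conflict-free set $F$ therefore has at most one large part. Hence $|F|\le L+nd$, and
$$|F|+|a(F)|\le L+5L/\ln L+4nd.$$

With the tables of the $\rho_j$ and $T(i,x)$ built in, each $a_i$ has a circuit of size polynomial in $nL$. Lemma 2, with $J_r=[n]\setminus\{i\}$ for $r\in E_i$, completes the proof. ∎

**Proof of Corollary 1.** The lower bounds are Proposition 1 and Theorem 1. For the upper bounds, let $m$ be large and apply Theorem 2 with
$$n=\min\big\{k+1,\ \lceil(m/\ln\ln m)^{1/3}\rceil\big\},\qquad L=\lceil m/n\rceil.$$
The resulting system has width $n-1\le k$. Remove $nL-m$ of its rules. A repair of the smaller system, extended by these rules, is a repair of the larger one and keeps the same rules. Since $L\to\infty$ uniformly in $k$,
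$$K(m,k)\le(1+o(1))\,\frac mn+O\big(\sqrt{nm\ln\ln m}\big).$$
This gives the general upper bound, and $K(m)\le K(m,m)$ gives the bound on $K(m)$. If $k=o((m/\log\log m)^{1/3})$, then eventually $n=k+1$, and the last term is $o(m/n)$. ∎

**Proof of Theorem 3.** For part 1, delete the bundles of a smallest subfamily that meets all cycles. The remaining dependencies between contexts are acyclic, so equilibria exist as in Proposition 1.

For part 2, let $c$ be the number of cycles of $H$, counted as sequences. Choose $\gamma\in(0,1/2)$ with $\gamma(|H|+2cn)\le\varepsilon$, and an integer $q\ge2$ with $(1-\gamma)^q\le\gamma/2$. Put $N=q^n+1$, and call the subsets of $[N]$ *messages*.

*Encoding messages.* For each message $w$, choose $P_w\subseteq[L]$ by including each element with probability $\gamma$, all choices being independent. The number of messages does not depend on $L$. By the law of large numbers, for sufficiently large $L$ we can fix these sets so that

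- $|P_w|\le2\gamma L$ for every message $w$;
- for any $q$ distinct messages, fewer than $\gamma L$ elements lie outside all their sets $P_w$.

Call $X\subseteq[L]$ *dense* if $|X|\ge\gamma L$. A dense set is disjoint from $P_w$ for fewer than $q$ messages $w$. For dense $X$ and $t\ge1$, the set
$$u_t(X)=\bigcup\{w:\ |w|\le q^{t-1},\ P_w\cap X=\emptyset\}$$
therefore has at most $q^t$ elements.

*Attacks.* Let $E=H\times[L]$, where the bundle $\{e\}\times[L]$ lies in block $i_e$. Given $F\subseteq E$ and a cycle $e_1,\dots,e_g$, put $X_t=\{x:(e_t,x)\in F\}$. Whenever $X_t$ is dense, define the message $w_t$ by
$$w_1=\{\min([N]\setminus u_g(X_1))\},\qquad w_t=u_{t-1}(X_t)\quad(2\le t\le g).$$
The message $w_1$ is well defined because $g\le n$. In all cases, $|w_t|\le q^{t-1}$.

If $X_t$ is dense, block $i_{e_t}$ attacks $\{e_{t+1}\}\times P_{w_t}$. This set depends only on the part of $F$ in that block, and it lies in a different block. Let $a_i(F_i)$ be the union of the sets attacked by block $i$ over all cycles. Then $a_i(\emptyset)=\emptyset$ and $|a(F)|\le2\gamma cnL$.

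*Value.* Suppose that $F$ is conflict-free and that all sets $X_t$ of some cycle are dense. With $X_{g+1}=X_1$, we have $P_{w_t}\cap X_{t+1}=\emptyset$, and hence $w_t\subseteq u_t(X_{t+1})$, for all $t$. It follows that
$$w_1\subseteq w_2\subseteq\dots\subseteq w_g\subseteq u_g(X_1),$$
which contradicts the definition of $w_1$.

The bundles in which a conflict-free $F$ is not dense thus meet every cycle, so there are at least $\mathrm{fb}(H)$ of them. Consequently,
$$|F|+|a(F)|\le(|H|-\mathrm{fb}(H))L+\gamma|H|L+2\gamma cnL\le|E|-(\mathrm{fb}(H)-\varepsilon)L.$$
Only blocks in $J_e$ can attack the bundle of $e$. Lemma 2 with $J_{(e,x)}=J_e$ yields the required instance. ∎

**Proof of Proposition 2.** Use the notation from the proof of Lemma 1, and let $F$ be a uniformly random set of declarative rules. Delete the rules in $\mathrm{App}(F)\setminus F$, and make those in $F\setminus\mathrm{App}(F)$ unconditional. Then $\mathsf B(F)$ is an equilibrium.

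For a declarative rule $r$ owned by $C_i$, the event $r\in\mathrm{App}(F)$ depends only on the sets $F_j$ with $j\ne i$. It is therefore independent of the event $r\in F$, and $r$ is affected with probability $1/2$. So some $F$ affects at most $m/2$ rules.

In $m/2$ disjoint copies of Example 1, at least one rule per copy must be affected. ∎

## Appendix C. Proofs Monotonic Contexts

Consider a monotonic attack system of value $v$. For $U\subseteq E$, $S\subseteq[n]$ and $r\in E$, put
$$Z(U,S)=\bigcup_{j\in S}a_j(U_j),\qquad D_U(r)=|\{j: r\in a_j(U_j)\}|.$$
A *$z$-random* set $S$ contains each $j\in[n]$ independently with probability $z$. For such a set, define
$$\psi_z(U)=\mathbb E|Z(U,S)|=\sum_{r\in E}\big(1-(1-z)^{D_U(r)}\big).$$
Each summand is concave in $z$ and vanishes at $z=0$. We thus have
$$\psi_z(U)\le\sum_{r\in E}\min\{1,zD_U(r)\},\qquad \psi_{2z}(U)\le2\psi_z(U)\quad(z\le1/2).\tag{5}$$

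**Lemma 4.** *Let $U\subseteq E$ and $0<z<1$. If $S$ is $z$-random and $U'=U\setminus Z(U,S)$, then $\mathbb E\,\psi_z(U')\le2v$.*

**Proof.** For $r\in E$, let
$$N_r(S)=\{j\in[n]: r\in a_j(U_j\setminus Z(U,S))\},\qquad \mathcal S_r=\{S: S\cap N_r(S)\ne\emptyset\}.$$
Note that $|N_r(S)|=D_{U'}(r)$.

Consider $F=\bigcup_{j\in S}U'_j$. Monotonicity gives $a(F)\subseteq Z(U,S)$, so $F$ is conflict-free. Moreover, $r\in a(F)$ if and only if $S\in\mathcal S_r$. Hence
$$\sum_{r\in E}\Pr[\mathcal S_r]=\mathbb E|a(F)|\le v.\tag{6}$$

The map $N_r$ has two properties.

1. If $S\subseteq S'$, then $N_r(S')\subseteq N_r(S)$, by monotonicity.
2. We have $j\in N_r(S)$ if and only if $j\in N_r(S\cup\{j\})$, because block $j$ attacks nothing in $E_j$.

Let $S\notin\mathcal S_r$ and $j\in N_r(S)$, so that $j\notin S$. By the two properties, $S'=S\cup\{j\}$ satisfies $S'\cap N_r(S')=\{j\}$. Thus $S'\in\mathcal S_r$, and $S'$ determines the pair $(S,j)$. Also, $z\Pr[S]=(1-z)\Pr[S']\le\Pr[S']$. Summing over all such pairs gives
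$$\sum_{S\notin\mathcal S_r}\Pr[S]\,z\,|N_r(S)|\le\Pr[\mathcal S_r].$$
It follows that $\mathbb E\min\{1,zD_{U'}(r)\}\le2\Pr[\mathcal S_r]$. Summing over $r$ and using (5) and (6) proves the lemma. ∎

**Proof of Theorem 4.** Fix $\mathsf{KB}$ and $\mathsf I$, let $\kappa=\mathrm{keep}(M,\mathsf{KB},\mathsf I)$, and take the attack system from the proof of Lemma 1.

This system is monotonic. Indeed, $X\subseteq X'$ implies $B_i(\emptyset)\subseteq B_i(X)\subseteq B_i(X')$. Every literal on $C_i$ of a rule in $E$ is true in $B_i(\emptyset)$. If it is false in $B_i(X)$, it must be negated, and it is then also false in $B_i(X')$.

Empty blocks attack nothing, so each rule can be attacked by at most $k'=\min\{k,m\}$ blocks. Let $h=\lceil\log_2k'\rceil+1$ and $z_t=2^{t-h}$ for $0\le t\le h$. Starting from $U^0=E$, put
$$U^{t+1}=U^t\setminus Z(U^t,S_t),$$
where the sets $S_t$ are independent and $S_t$ is $z_t$-random.

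Round $0$ removes at most $\psi_{z_0}(E)\le z_0k'|E|\le|E|/2$ elements in expectation. For $1\le t\le h$, by (5) and Lemma 4, the expected number removed in round $t$ is at most
$$\mathbb E\,\psi_{z_t}(U^t)\le2\,\mathbb E\,\psi_{z_{t-1}}(U^t)\le4v.$$
Since $z_h=1$, the final set is $U^{h+1}=U^h\setminus a(U^h)$. It is conflict-free by monotonicity, so it has at most $v$ elements.

Altogether, $|E|\le|E|/2+4hv+v$, that is, $|E|\le(8h+2)v$. Lemma 1 now gives
$$m\le(8h+3)\kappa=(8\lceil\log_2k'\rceil+11)\,\kappa.\qquad∎$$

## Appendix D. Proofs Global and Incremental Repairs

A *kernel* of a digraph is an independent set that contains an in-neighbour of every other vertex. We use two known facts.

- Every digraph without loops on $p\ge1$ vertices has a set $A$ of at least $\log_2p$ vertices such that every subset of $A$ induces a digraph with a kernel [14, Lemma 3.5].
- For every $m$, there is a tournament on $[m]$ whose transitive subtournaments have at most $2\log_2m+1$ vertices [9].

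**Proof of Theorem 5.** For part 1, fix $B_i(X)$ and $\mathsf B(F)$ for the initial configuration as in the proof of Lemma 1. They do not depend on the input. Divide the rules into three classes:

- the operational rules;
- the declarative rules with a context literal that is false in $\mathsf B(\emptyset)$;
- the remaining declarative rules.

One class has at least $m/3$ members. If it is the first, keep exactly that class. Equilibria then exist by total coherence.

Otherwise delete all operational rules. By inertia, the configuration never changes. If the second class has at least $m/3$ members, keep exactly that class. Then $\mathsf B(\emptyset)$ is an equilibrium for every input.

It remains to consider the third class. If one context owns at least $\sqrt{m/3}$ of its rules, keep exactly these rules, which form an acyclic system. Otherwise, choose at least $\sqrt{m/3}$ rules of this class with distinct owners. Draw an arc $r\to r'$ between them if $r'$ has a literal on the owner $C_i$ of $r$ that is false in $B_i(\{r\})$. Keep exactly a set $A$ as in the first fact.

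Given an input, let $A'\subseteq A$ consist of the rules whose input literals are true, and let $F$ be a kernel of the digraph induced by $A'$. A rule of $A$ is applicable under $\mathsf B(F)$ if and only if it lies in $A'$ and has no in-neighbour in $F$. This holds exactly for the rules in $F$, so $\mathsf B(F)$ is an equilibrium.

In every case, at least $\frac12\log_2(m/3)$ rules are kept.

For part 2, take a tournament as in the second fact. Let $C_1,\dots,C_m$ be initially empty storage contexts, and give $C_i$ the single rule
$$\mathsf{add}(p)\leftarrow 1{::}\mathit{go}_i,\ \ \mathbf{not}\ j{:}p\quad(\text{one negated literal for each arc } j\to i).$$
The configuration never changes. A *pass* presents the input $\{\mathit{go}_x,\mathit{go}_y,\mathit{go}_z\}$ once for each three-element set $\{x,y,z\}\subseteq[m]$. The input stream consists of $m+1$ passes.

On such an input, only the rules for $C_x$, $C_y$ and $C_z$ can be applicable. If one of them is deleted, the other two are joined by a single arc, and an equilibrium exists. This proves the claim about unrestricted repairs. If all three are kept and form a directed triangle, then each of the three contexts must believe $p$ exactly when its predecessor does not. This is impossible.

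An incremental repair changes at most $m$ times, so it is constant throughout some pass. The rules kept during that pass contain no directed triangle and therefore form a transitive subtournament. Hence at most $2\log_2m+1$ rules are kept from that pass on. ∎
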